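# Hierarchical Multi-Task Federated Learning Without an Error Floor: Arbitrary Aggregation Weights and the Tight Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vehicular federated learning, mobility decides which vehicles are aggregated and with what weights. Existing guarantees either assume regular participation or contain an error floor that no learning rate removes. We show that the unmodified algorithm approaches Pareto stationarity for every exogenous sequence of weights, provided that the losses are bounded and the learning rate is chosen generically. For $N$ vehicles, gradient bound $G$, and learning rates of order $r^{-\alpha}$, the error floors of all exponents $\alpha\in(0,1)$ add up to at most $2G^2\ln N$. Hence all but countably many exponents have no floor. An analogous bound holds for reliability-weighted aggregation on every mobility trace. Over $R$ rounds, a random constant learning rate has error $O(\ln\ell/\ell)$, where $\ell=\ln R/\ln N$. We prove a matching lower bound for constant learning rates when $N\ge(21\ln R)^3$, and a bound within a factor $O(\ln\ln R)$ for smaller $N$.

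**Index Terms:** Hierarchical federated learning, multi-task learning, arbitrary participation, Pareto stationarity.

## I. Introduction

Vehicles with different learning tasks can train a common representation while keeping their task heads private. In the AERO-HMTFL framework of HaghighiFard and Coleri [1], each vehicle takes $\tau$ local steps with learning rate $\eta$. Cluster heads average the shared parameters using reliability scores, and the Evolved Packet Core (EPC) averages the clusters. For a fixed objective $F=\sum_ip_iF_i$ and $\eta\tau\le1/(4L)$, Theorem 1 of [1] bounds the mean squared gradient over $R$ rounds by

$$
\frac{4(F(\theta^{(1)})-F_\star)}{\eta\tau R}+6L^2\eta^2\tau^2G^2+\frac{6G^2}{R}\sum_{r=1}^R\delta_r^2+2L\eta\sigma_{\rm agg}^2. \tag{1}
$$

Here $\delta_r$ is the $\ell_1$ distance from $p$ to the expected weights of round $r$, given the participants. It is at least twice the target mass of the absent vehicles. Under partial participation, the third term is therefore a floor, typically of order $G^2$.

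For a prescribed $p$, a floor cannot be avoided in general, since a vehicle with $p_i>0$ may never appear. We ask whether the algorithm becomes stationary for the mixture of tasks that it actually receives over a long window. This implies Pareto stationarity, the usual criterion in multi-task optimization. We show that it does, with no regularity assumption on the weights.

### A. Related Work

Wang and Ji [2] replace the per-round mismatch by its average over a window. Their error vanishes when the window averages approach the target. We borrow their device of treating several rounds as one step. Crawshaw and Liu [3] assume participation that is balanced in expectation over windows. Xiang et al. [4] assume independent availability with a lower bound on its window averages. These works modify the algorithm and reach a prescribed objective, which is a stronger conclusion under stronger hypotheses. Rahimi and Kalogerias [5] identify the objective that plain averaging solves for convex losses and i.i.d. participation. Joint stationarity of shared and private parameters is studied in [6], [7] under uniform sampling.

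In multi-task optimization, changing weights are handled by bounding the losses and the total variation of the weights [8]. We also use this argument. On its own, it requires slowly changing weights; see [9, App. A.3]. Hazan, Singh, and Zhang [10] obtain stationarity for window averages of arbitrary losses. Their method evaluates past losses at new points, which here would require absent vehicles.

Every bounded sequence is nearly stationary at most time scales. This principle appears in selective prediction and online learning [11]–[13], and in entropic form in Tao's entropy decrement argument [14]. Lemma 3 is a version of it. Our contribution is to show that the learning rate selects such a scale, and to determine the resulting optimization error. To our knowledge, no earlier bound for plain federated averaging vanishes for all weight sequences.

### B. Main Contributions

- **A general stationarity bound.** Theorem 1 allows moving targets, trained heads, and weights that depend on the current samples. For weights fixed before sampling, it improves every term of (1) and admits a step four times as large.
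- **Removal of the floor.** Theorem 2 bounds the sum of the floors over all decay exponents. It covers arbitrary weight sequences, and the reliability rule of [1] on arbitrary mobility traces. For i.i.d. mobility, that rule has rate $O(R^{-1/2})$.
- **The tight rate.** Theorems 3 and 4 determine the worst-case error of the best constant learning rate, up to an absolute constant, for $(21\ln R)^3\le N\le\sqrt R$.

Sections II and III describe the model and the algorithm. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. System Model

There are $N\ge2$ vehicles. Vehicle $i$ has expected loss $f_i(\theta,\phi_i)$, where $\theta$ is shared and $\phi_i$ collects its private heads. The heads may be absent. Let $\Sigma$ be the probability simplex in $\mathbb R^N$.

The *configuration* $\omega_r$ of round $r$ is a nonempty set of participants, partitioned into clusters. We write $I_i^{(r)}\in\{0,1\}$ for the participation indicator and $\Omega$ for the set of configurations that occur. Thus $|\Omega|\le(N+1)^N$.

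## III. Hierarchical Multi-Task Learning Procedure

### A. Local Training and Aggregation

In round $r$, each participant starts from $x_i^{(r)}=(\theta^{(r)},\phi_i^{(r)})$ and computes

$$
x_i^{(r,s+1)}=x_i^{(r,s)}-\eta\,v_i^{(r,s)},\qquad s=0,\dots,\tau-1,
$$

where $v_i^{(r,s)}$ is a stochastic gradient of $f_i$. It keeps its new heads. The heads of absent vehicles do not change. The two aggregation levels produce

$$
\theta^{(r+1)}=\sum_ia_i^{(r)}\theta_i^{(r,\tau)},
$$

where $a^{(r)}\in\Sigma$ is supported on the participants. We write $h=\eta\tau$.

### B. Aggregation Weights

**Model E (exogenous weights).** The participants and the weights form an arbitrary deterministic sequence.

**Model R (reliability weights [1]).** The trace $(\omega_r)$ is an arbitrary deterministic sequence. Each participant reports a validation score in $[0,1]$, which may depend on all past and current samples. Let $m_i^{(r)}$ count the participations of vehicle $i$ through round $r$. Let $\mathrm{HistAcc}_i^{(r)}$ be its mean validation score, taken to be zero if $m_i^{(r)}=0$. For a fixed $\zeta\in(0,1]$, its reliability is

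$$
q_i^{(r)}=(1-\zeta)\,\mathrm{HistAcc}_i^{(r)}+\zeta\,m_i^{(r)}/r,\qquad q_i^{(0)}=0.
$$

The weights are $a^{(r)}=A(\omega_r,q^{(r)})$. The map $A(\omega,q)$ gives all clusters equal mass and splits each cluster's mass in proportion to $q$. The split is uniform if $q$ vanishes on the cluster.

In both models, conditioning covers random sequences that are independent of the samples and of the learning rate. Model R excludes clustering decisions that depend on the learned parameters.

## IV. Convergence Analysis

### 1) Global Objective and Stationarity Measure

For $p\in\Sigma$, let $F_p=\sum_ip_if_i(\theta,\phi_i)$ and

$$
S_r(p)=\Big\|\sum_ip_i\nabla_\theta f_i(x_i^{(r)})\Big\|^2+\sum_ip_iI_i^{(r)}\big\|\nabla_\phi f_i(x_i^{(r)})\big\|^2 .
$$

The first term is the criterion of [1], and the second measures the active heads. Given targets $p^{(r)}\in\Sigma$, the error over a stretch of $R$ rounds is

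$$
\mathcal E=\frac1R\sum_r\mathbb E\,S_r(p^{(r)}).
$$

The Pareto gap is $P_r=\min_{p\in\Sigma}\|\sum_ip_i\nabla_\theta f_i(x_i^{(r)})\|^2$, so $P_r\le S_r(p)$ for every $p$. Our upper bounds concern $\mathcal E$ with explicit targets. Our lower bounds concern $P_r$, and therefore hold for all targets.

### 2) Equivalent Block Update

Fix $\eta$ and split the rounds into blocks of length $w$, where $w\mid R$. On a block $J$, the target has a single value $p^J$. Put $H=hw$, and define $U$ and $V_i$ by writing the total update over $J$ as

$$
\theta^+=\theta-HU,\qquad \phi_i^+=\phi_i-HV_i .
$$

Thus $U$ averages the weighted shared gradients over the $\tau w$ steps of the block. Likewise, $V_i$ averages the head gradients of vehicle $i$, with zeros when it is absent.

### 3) Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic Gradients).** We have $\|\nabla f_i\|\le G$. Given the past, each stochastic gradient is unbiased and has second moment at most $G^2$.

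**Assumption 3 (Nominal Weights).** Each block has sigma-algebras $\mathcal F_J\subseteq\mathcal G_J$ with the following properties.

- The state at the start of $J$ and the target $p^J$ are $\mathcal F_J$-measurable.
- For $r\in J$, we have $|a_i^{(r)}-b_i^{(r)}|\le c_i^{(r)}\le1$, where $b^{(r)}\in\Sigma$ is supported on the participants. The vectors $I^{(r)},b^{(r)},c^{(r)}$ are $\mathcal G_J$-measurable.
- Within $J$, Assumption 2 remains valid when $\mathcal G_J$ is added to the past.

**Assumption 4 (Bounded Losses).** We have $0\le f_i\le B$. Enlarging $B$ if necessary, we take $\kappa:=LB/G^2\ge1$.

Assumption 2 implies $S_r(p)\le G^2$. Assumption 3 holds in Model E with $b=a$ and $c=0$, and Lemma 4 verifies it in Model R. Assumption 4 is not made in [1]. We use it only when the target moves. An *instance* consists of losses, gradient oracles, an initial point and, in Model R, a validation rule, subject to Assumptions 1, 2, and 4.

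Define

$$
\delta_J=\Big\|\mathbb E\Big[\frac1w\sum_{r\in J}b^{(r)}\Bigm|\mathcal F_J\Big]-p^J\Big\|_1,\qquad
\rho_J=\frac1w\sum_{r\in J}\|c^{(r)}\|_1,
$$

$$
\sigma_J^2=\tau w\Big(\mathrm{Var}(U\mid\mathcal F_J)+\sum_ip_i^J\,\mathrm{Var}(V_i\mid\mathcal F_J)\Big),
$$

where $\mathrm{Var}$ is the expected squared distance from the mean. Let $\delta^2,\rho^2,\sigma^2$ be the averages over blocks of $\mathbb E\delta_J^2,\mathbb E\rho_J^2,\mathbb E\sigma_J^2$. Finally, set $\lambda=L\eta(\tau w-1)$.

### 4) Auxiliary Bounds

In Lemmas 1 and 2, Assumptions 1–3 hold and $LH\le1$. Fix a block $J$ with first round $r_0$, and write

$$
p=p^J,\qquad \nabla f_i(x_i^{(r_0)})=(g_i,k_i),\qquad g=\sum_ip_ig_i,\qquad \|X\|_{\mathcal G}=\mathbb E[\|X\|^2\mid\mathcal G_J]^{1/2}.
$$

**Lemma 1 (Block Drift).** *Let $r\in J$ and $n=\tau(r-r_0)+s$. Let $x=x_i^{(r,s)}$ for a participant, or let $s=0$ and $x=x_i^{(r)}$ for any vehicle. Then*

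$$
\|\nabla f_i(x)-(g_i,k_i)\|_{\mathcal G}\le G(\sqrt2L\eta n+\rho_J).
$$

*Proof.* Every stochastic gradient in the block has $\|\cdot\|_{\mathcal G}$-norm at most $G$. Since $a_i\le b_i+c_i$, Minkowski's inequality shows that round $r'$ moves $\theta$ by at most $hG(1+\|c^{(r')}\|_1)$ in this norm. The shared part of $x$ has therefore moved by at most $\eta nG+H\rho_JG$, and its head by at most $\eta nG$. Apply smoothness and $LH\le1$. ∎

**Lemma 2 (Direction Error).** *Let $\bar I_i=w^{-1}\sum_{r\in J}I_i^{(r)}$, $\pi_i=\mathbb E[\bar I_i\mid\mathcal F_J]$, and $\bar\rho=\mathbb E[\rho_J^2\mid\mathcal F_J]^{1/2}$. We can write $\mathbb E[U\mid\mathcal F_J]=g+e$ and $\mathbb E[V_i\mid\mathcal F_J]=\pi_i(k_i+e_i)$, where*

$$
\|e\|^2+\sum_ip_i\pi_i\|e_i\|^2\le G^2(\delta_J+2\lambda+3\bar\rho)^2 .
$$

*Proof.* Put $\beta=G(\sqrt2\lambda+\rho_J)$ and $\bar\beta=G(\sqrt2\lambda+\bar\rho)$. Then $\mathbb E[\beta^2\mid\mathcal F_J]\le\bar\beta^2$.

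Replacing $a$ by $b$ in the sum defining $U$ changes its $\mathcal G_J$-conditional mean by at most $G\rho_J$. The coefficients are then $\mathcal G_J$-measurable, so unbiasedness and Lemma 1 give

$$
\Big\|\mathbb E[U\mid\mathcal G_J]-\frac1w\sum_{r\in J}\sum_ib_i^{(r)}g_i\Big\|\le\beta+G\rho_J,
\qquad
\big\|\mathbb E[V_i\mid\mathcal G_J]-\bar I_ik_i\big\|\le\bar I_i\beta .
$$

Condition on $\mathcal F_J$. The first inequality gives $\|e\|\le G\delta_J+G\bar\rho+\bar\beta$. By Cauchy–Schwarz and $\bar I_i^2\le\bar I_i$, the second gives $\pi_i\|e_i\|\le\sqrt{\pi_i}\,\bar\beta$, where we set $e_i=0$ if $\pi_i=0$. The left side of the claim is thus at most $(G\delta_J+G\bar\rho+\sqrt2\bar\beta)^2$, which suffices. ∎

**Lemma 3 (Entropy Budget).** *Let $u_1,\dots,u_T$ be probability vectors on $n$ points. Let $u_r^{[w]}$ be their average over the length-$w$ block containing $r$, and put*

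$$
\Delta(w,W)^2=\frac1T\sum_r\|u_r^{[w]}-u_r^{[W]}\|_1^2 .
$$

*If $w_1\mid W_1\mid w_2\mid\dots\mid W_K\mid T$, then $\sum_k\Delta(w_k,W_k)^2\le2\ln n$.*

*Proof.* Let $\Psi(w)\in[0,\ln n]$ be the average over $r$ of the Shannon entropy of $u_r^{[w]}$. If $w\mid W$, then $u^{[W]}$ is the average of $u^{[w]}$ on each length-$W$ block. Hence

$$
\Psi(W)-\Psi(w)=\frac1T\sum_r\mathrm{KL}\big(u_r^{[w]}\,\|\,u_r^{[W]}\big)\ge\tfrac12\Delta(w,W)^2
$$

by Pinsker's inequality. In particular, $\Psi$ is nondecreasing along the chain. Sum its increments. ∎

**Lemma 4 (Stability of Reliability Weights).** *In Model R, let $\max\{0,r-W\}\le r'<r$. If every participant of a configuration $\omega$ has $m_i^{(r)}\ge m\ge1$, then*

$$
\|A(\omega,q^{(r)})-A(\omega,q^{(r')})\|_\infty\le\min\{1,Wr/(\zeta m^2)\}. \tag{2}
$$

*Consequently, on rounds $T\le r<2T$, nominal weights $A(\omega_r,q^{(r')})$ computed from scores at most $W$ rounds old admit tolerances that depend only on the trace and satisfy*

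$$
\rho^2\le2N^3\sqrt{W/(\zeta T)}.
$$

*Proof.* Appending at most $W$ numbers to a list in $[0,1]$ changes its mean by at most $W$ divided by the new length. This also holds for an empty list with mean zero. Therefore, for each participant of $\omega$,

$$
|q_i^{(r)}-q_i^{(r')}|\le W/m_i^{(r)}\le\epsilon\,q_i^{(r)},\qquad \epsilon=Wr/(\zeta m^2).
$$

Let $q,q'$ be the two score vectors restricted to a cluster, and let $\hat q,\hat q'$ be their normalizations. The identity

$$
\|q\|_1(\hat q-\hat q')=(q-q')+(\|q'\|_1-\|q\|_1)\hat q'
$$

holds even if $q'=0$, and gives $\|\hat q-\hat q'\|_1\le2\epsilon$. The difference sums to zero, so each entry is at most $\epsilon$ in absolute value. This proves (2).

Let $c_i^{(r)}$ be the right side of (2), with $m$ the smallest count among the participants of round $r$. Each integer is this smallest count in at most $N$ rounds, because each vehicle reaches it at most once. With $x^2=2WT/\zeta$, Jensen's inequality gives

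$$
\rho^2\le\frac{N^3}{T}\int_0^\infty\min\{1,x^4/u^4\}\,du=\frac{4N^3x}{3T}\le2N^3\sqrt{\frac{W}{\zeta T}}. \qquad ∎
$$

### 5) Main Convergence Results

**Theorem 1 (Moving-Target Stationarity Bound).** *Under Assumptions 1–3, if $Lhw\le1$, then*

$$
\sqrt{\mathcal E}\le\Big[\frac{2D}{hR}+L\eta\sigma^2+G^2(\delta+2\lambda+3\rho)^2\Big]^{1/2}+G\big(\sqrt2Lh(w-1)+\rho\big). \tag{3}
$$

*Here $D$ is the sum over blocks $J$ of the expected decrease of $F_{p^J}$ during $J$. If Assumption 4 also holds and the target is constant on windows of length $W$, where $w\mid W\mid R$, then*

$$
\sqrt{\mathcal E}\le G\delta+\sqrt{\frac{2B}{hW}}+5G\sqrt{Lhw}+5G\rho. \tag{4}
$$

*Proof.* By smoothness, the change of $F_p$ over a block is at most

$$
-H\langle g,U\rangle-H\sum_ip_i\langle k_i,V_i\rangle+\frac{LH^2}{2}\Big(\|U\|^2+\sum_ip_i\|V_i\|^2\Big).
$$

Condition on $\mathcal F_J$ and separate means from variances. Use $LH\le1$, $\pi_i^2\le\pi_i$, and the identity

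$$
-2\langle x,x+e\rangle+\|x+e\|^2=-\|x\|^2+\|e\|^2 .
$$

With Lemma 2, this yields

$$
\|g\|^2+\sum_ip_i\pi_i\|k_i\|^2\le\frac2H\,\mathbb E[F_p-F_p^+\mid\mathcal F_J]+L\eta\sigma_J^2+G^2(\delta_J+2\lambda+3\bar\rho)^2,
$$

where $F_p$ and $F_p^+$ are the values before and after the block.

Take expectations and average over blocks. By Minkowski's inequality, the right side is at most the bracket in (3). The left side becomes $\mathcal E$ with all gradients frozen at the start of their block.

Now $S_r(p)$ is the squared norm of the vector with components $\sum_ip_i\nabla_\theta f_i$ and $(p_iI_i^{(r)})^{1/2}\nabla_\phi f_i$. Freezing changes this vector by a squared norm of at most $\sum_ip_i\|\nabla f_i(x_i^{(r)})-(g_i,k_i)\|^2$. Lemma 1 with $n\le\tau(w-1)$ and Minkowski's inequality give (3).

For (4), the decreases telescope within each window, so $D\le BR/W$. Put $t=Lhw\le1$. Since $\|U\|_{\mathcal G}\le(1+\rho_J)G$ and $\|V_i\|_{\mathcal G}\le G$, we have

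$$
\sqrt{L\eta\sigma^2}\le G\sqrt t\,(\sqrt2+\rho).
$$

Use subadditivity of the square root, $\lambda\le t\le\sqrt t$, and $2+2\sqrt2<5$. ∎

*Comparison with (1).* Take $w=1$, a fixed target, losses that depend only on $\theta$, and weights fixed before the round's samples. Then $\rho=0$, $\sigma^2\le\sigma_{\rm agg}^2$, and $D\le F(\theta^{(1)})-F_\star$. For $\eta\tau\le1/L$, and without Assumption 4, (3) gives

$$
\mathcal E\le\frac{2(F(\theta^{(1)})-F_\star)}{\eta\tau R}+5L^2\eta^2(\tau-1)^2G^2+\frac{5G^2}{R}\sum_r\mathbb E\delta_r^2+L\eta\sigma_{\rm agg}^2 .
$$

The main use of Theorem 1 is (4). Fluctuations of the weights that are much faster than $1/(Lh)$ rounds average out, and much slower ones are tracked. Only the scales in between contribute to $\delta$. By Lemma 3, few separated ranges of scales can contribute much.

For $\alpha\in(0,1)$, *schedule $\alpha$* uses $h=2^{-\alpha j}/L$ during epoch $j$, which consists of rounds $2^j\le r<2^{j+1}$. There are no restarts. Let $\mathcal A_j=[2/\sqrt j,\,1-2/\sqrt j]$, taken to be empty for $j<16$. For $\alpha\in\mathcal A_j$, split the epoch into windows of length

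$$
W=2^{\lfloor\alpha j+\sqrt j\rfloor}.
$$

The target on a window is the average of its nominal weights. These are the actual weights in Model E. In Model R, they are computed from the scores held just before the window. For $\alpha\notin\mathcal A_j$, use the uniform target. Let $\mathcal E_j(\alpha)$ be the error over epoch $j$, and define the *floor*

$$
\mathrm{Fl}(\alpha)=\liminf_{j\to\infty}\mathcal E_j(\alpha).
$$

**Theorem 2 (Sum Rule for Error Floors).** *Fix any weight sequence in Model E and put $\mathcal H=\ln N$, or fix any trace in Model R and put $\mathcal H=\ln|\Omega|$. For every finite set $\mathcal B\subset(0,1)$,*

$$
\limsup_{j\to\infty}\sum_{\alpha\in\mathcal B}\mathcal E_j(\alpha)\le2G^2\mathcal H,
$$

*even if each exponent is run on a different instance. Consequently,*

$$
\sum_{\alpha\in(0,1)}\mathrm{Fl}(\alpha)\le2G^2\mathcal H, \tag{5}
$$

*and $\mathrm{Fl}(\alpha)=0$ for all but countably many $\alpha$. Moreover, for a fixed instance and $\alpha$ drawn uniformly from $(0,1)$,*

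$$
\lim_{R\to\infty}\frac1R\sum_{r=1}^R\mathbb E\,S_r(p^{(r)})=0. \tag{6}
$$

*Proof.* Let $T=2^j$ and $\alpha\in\mathcal A_j$. Apply (4) to epoch $j$ with $w=2^{\lfloor\alpha j-\sqrt j\rfloor}$, taking $\mathcal F_J=\mathcal G_J$ to be the history before $J$. Then

$$
Lhw\le2^{-\sqrt j},\qquad LhW\ge2^{\sqrt j-1},\qquad W/T\le2^{-\sqrt j}.
$$

In Model E, we have $\rho=0$ and $\delta=\Delta(w,W)$ for the sequence $u_r=a^{(r)}$.

In Model R, let $u_r$ be the point mass at $\omega_r$. With $q$ the scores frozen for the window, each $r\in J$ satisfies

$$
\delta_J=\Big\|\sum_{\omega\in\Omega}\big(u_r^{[w]}-u_r^{[W]}\big)(\omega)\,A(\omega,q)\Big\|_1\le\|u_r^{[w]}-u_r^{[W]}\|_1 .
$$

Thus $\delta\le\Delta(w,W)$, where the sequence $(u_r)$ depends on neither $\alpha$ nor the validation scores. Lemma 4 gives $\rho=O(2^{-\sqrt j/4})$.

In both models, therefore,

$$
\sqrt{\mathcal E_j(\alpha)}\le G\Delta(w,W)+\varepsilon_j,\qquad \varepsilon_j=O(2^{-\sqrt j/4}),
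$$

uniformly over $\alpha\in\mathcal A_j$ and over instances.

Suppose that $\mathcal B\subset\mathcal A_j$ has gaps of at least $2/\sqrt j$. Then $|\mathcal B|\le\sqrt j$, and its pairs $(w,W)$ form a divisibility chain. Lemma 3 gives

$$
\Big(\sum_{\alpha\in\mathcal B}\mathcal E_j(\alpha)\Big)^{1/2}\le G\sqrt{2\mathcal H}+j^{1/4}\varepsilon_j . \tag{7}
$$

Every fixed finite set qualifies for large $j$. This proves the first claim, and hence (5). A nonnegative family with finite sum has countably many nonzero members.

Finally, integrate the square of (7) over the grids $\mathcal B=(x+2j^{-1/2}\mathbb Z)\cap\mathcal A_j$, for $0\le x<2/\sqrt j$. Using $\mathcal E_j\le G^2$ outside $\mathcal A_j$, we get $\int_0^1\mathcal E_j(\alpha)\,d\alpha=O(j^{-1/2})$. The average in (6) is at most $R^{-1}\sum_{j\le\log_2R}2^j\int_0^1\mathcal E_j(\alpha)\,d\alpha$, which tends to zero. ∎

Regular mobility gives the usual polynomial rate, still for arbitrary validation scores.

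**Corollary 1 (Independent Configurations).** *In Model R, suppose that the configurations are i.i.d. and each is independent of the preceding history. Schedule $1/2$, with targets $p^{(r)}=\mathbb E_\omega A(\omega,q^{(r-1)})$, has error $O(R^{-1/2})$ over the first $R$ rounds. The constant depends on $L,G,B,N,\zeta$ and the law of $\omega$.*

*Proof.* Use $w=1$. Let $\mathcal F_J$ be the history before $\omega_r$ is drawn, and let $\mathcal G_J$ also contain $\omega_r$. With $b^{(r)}=A(\omega_r,q^{(r-1)})$, we have $\delta=0$.

Discard vehicles with zero participation probability, and let $\pi_*>0$ be the smallest remaining probability. By Chernoff's bound, all counts are at least $\pi_*r/2$, except with probability at most $Ne^{-\pi_*r/8}$. When they are, (2) with $W=1$ bounds both $\|c^{(r)}\|_1$ and $\|p^{(r+1)}-p^{(r)}\|_1$ by $4N/(\zeta\pi_*^2r)$.

On an epoch of length $T$, it follows that $\rho=O(1/T)$. Summation by parts gives

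$$
D\le B\Big(1+\sum_{T\le r<2T}\mathbb E\|p^{(r+1)}-p^{(r)}\|_1\Big)=O(B).
$$

Also $L\eta\sigma^2=O(LhG^2)$, as in the proof of (4). Thus (3) gives error $O(T^{-1/2})$. Sum over epochs. ∎

We now return to constant learning rates. For $R\ge N^2$, define

$$
\ell=\frac{\ln R}{\ln N}\ge2,\qquad \Gamma=\min\Big\{1,\frac{\ln(\kappa\ell)}{\ell}\Big\}.
$$

**Theorem 3 (Finite-Horizon Rate).** *There is a distribution on constant steps $h\le1/L$, depending only on $L,\kappa,N,R$, such that every weight sequence in Model E satisfies*

$$
\mathbb E_h\Big[\sup_{\text{instances}}\mathcal E\Big]\le160\,G^2\Gamma .
$$

*The targets are averages of the weights over consecutive windows.*

*Proof.* Put $Q=\lceil\kappa\ell\rceil\le(\kappa\ell)^2$. If $\log_QR<6$, then $\ell\ln2<12\ln(\kappa\ell)$. In that case $\Gamma>1/18$, and the bound $\mathcal E\le G^2$ suffices.

Otherwise, let $K=\lfloor(\log_QR-1)/2\rfloor\ge\frac14\log_QR$. Draw $k$ uniformly from $\{1,\dots,K\}$ and set

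$$
h=Q^{1-2k}/L,\qquad w_k=Q^{2k-2},\qquad W_k=Q^{2k}.
$$

Apply (4) to the longest initial stretch whose length is divisible by $Q^{2K}$. Fewer than $R/Q$ rounds remain, and each contributes at most $G^2$. For every instance,

$$
\mathcal E\le2G^2\Delta(w_k,W_k)^2+\frac{2(\sqrt{2\kappa}+5)^2+1}{Q}\,G^2\le2G^2\Delta(w_k,W_k)^2+\frac{84G^2}{\ell}.
$$

By Lemma 3, the first term averages to at most

$$
\frac{4G^2\ln N}{K}\le\frac{32G^2\ln(\kappa\ell)}{\ell}.
$$

The claim follows from $\ln(\kappa\ell)\ge\ln2$ and $\mathcal E\le G^2$. ∎

*Convergence Remark.* The weights in Theorems 2 and 3 need not converge, vary slowly, or have a long-run average. Vehicles may leave permanently. Choosing the learning rate requires no information about the weight sequence, and the windows appear only in the analysis.

## V. Worst-Case Performance Evaluation

The rate in Theorem 3 is logarithmic in $R$. We now show that no constant step $h\le1/L$ does substantially better, even if it is chosen with full knowledge of the weights. All instances below have exact gradients, no heads, and dimension at most two.

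### A. Construction of Hard Instances

**Lemma 5 (Resonance).** *Let $\chi\in\{\pm1\}^N$ and $0<d\le1$. There is an instance with the following property. Suppose that every round has $h\le1/L$ and $s_r:=\sum_ia_i^{(r)}\chi_i\in[-d,d]$. Consider $2M$ consecutive rounds with a common step $h$, where $M$ is even and*

$$
8\le LhM\le16\kappa/d .
$$

*If $s_r=d$ in the first $M$ rounds and $s_r=-d$ in the last $M$, then the average of $P_r$ over these rounds is at least $c_0G^2d^2$, where $c_0=1/57600$.*

*Proof.* Set

$$
\gamma=\frac G{30},\qquad \mu=\frac L2,\qquad \nu=\frac{\mu d}{32\kappa},\qquad y_0=\frac\gamma\mu,\qquad X=33\kappa y_0 .
$$

Let $\psi_u$ be the even function with $\psi_u(0)=0$ and $\psi_u'(x)=\min\{x,(2u-x)_+\}$ for $x\ge0$. Let $\varphi_X$ be the odd function with $\varphi_X'(x)=\min\{1,(2-|x|/X)_+\}$. Then $0\le\psi_u\le u^2$ and $|\varphi_X|\le3X/2$. Start at the origin and take

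$$
f_i(y,z)=\frac B2+\mu\psi_{y_0}(y)+\nu\psi_X(z)-\gamma\chi_i\big(\varphi_X(y)+\varphi_X(z)\big).
$$

Since $\nu X\le2\gamma$, the gradient has norm at most $\sqrt{13}\,\gamma\le G$. Its Lipschitz constant is at most $\mu+\gamma/X\le L$. Also

$$
|f_i-B/2|\le6\gamma X=\tfrac{396}{900}B<B/2 .
$$

Hence Assumptions 1, 2, and 4 hold.

At the start of round $r$, put $Y_r=\mu y/(\gamma d)$ and $Z_r=\nu z/(\gamma d)$. We claim that both lie in $[-1,1]$. Assume this for round $r$, so that $|y|\le y_0$ and $|z|\le32\kappa y_0$. In the rectangle $|y|\le y_0$, $|z|\le X$, a local step is

$$
y\leftarrow(1-\eta\mu)y+\eta\gamma\chi_i,\qquad z\leftarrow(1-\eta\nu)z+\eta\gamma\chi_i .
$$

These steps preserve $|y|\le y_0$ and increase $|z|$ by at most $h\gamma\le y_0$ in total. All local iterates therefore stay in the rectangle. Aggregation gives

$$
Y_{r+1}-\frac{s_r}d=(1-\eta\mu)^\tau\Big(Y_r-\frac{s_r}d\Big),\qquad
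Z_{r+1}-\frac{s_r}d=(1-\eta\nu)^\tau\Big(Z_r-\frac{s_r}d\Big),
$$

which proves the claim by induction.

In the rectangle, $\partial_yf_i-\partial_zf_i=\mu y-\nu z$ for every $i$. The same identity holds for every convex combination of the losses, so

$$
P_r\ge\tfrac12\gamma^2d^2(Y_r-Z_r)^2 .
$$

Number the $2M$ rounds from zero, and let $M/2\le r<M$. Since $\mu hM\ge4$, we have $Y_r\ge1-2e^{-2}>1/2$, and similarly $Y_{r+M}<-1/2$. On the other hand, $|Z_{r+M}-Z_r|\le2\nu hM\le1/2$. Thus

$$
(Y_r-Z_r)^2+(Y_{r+M}-Z_{r+M})^2\ge\tfrac18 .
$$

There are $M/2$ disjoint pairs, so the average gap is at least $\gamma^2d^2/64=c_0G^2d^2$. ∎

To resonate with many learning rates at once, the weights must carry many signals. The next lemma is a weak form of known results on random sign polytopes [15], [16]. We include a proof.

**Lemma 6 (Simultaneous Signals).** *Let $k,m\ge1$ be integers, $K=km$, and $N\ge3\cdot11^mK^2$. There are $\chi_1,\dots,\chi_N\in\{\pm1\}^K$ whose convex hull contains $[-d,d]^K$, where $d=1/(4\sqrt k)$.*

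*Proof.* Fix $u\in\mathbb R^K$ and split it into $m$ groups of $k$ coordinates. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the inner product of a group $u'$ with uniform random signs is at least $\frac12\|u'\|_2\ge2d\|u'\|_1$ with probability at least $3/32>1/11$. Hence a uniform sign vector $\chi$ satisfies

$$
\Pr\big[\langle u,\chi\rangle\ge2d\|u\|_1\big]\ge11^{-m}.
$$

Draw $N$ independent sign vectors. They all fail for a given $u$ with probability at most $e^{-3K^2}$. The number of integer vectors in $[-4K^2,4K^2]^K$ is at most $(9K^2)^K<e^{3K^2}$. Some choice of the $\chi_i$ therefore succeeds for all these integer vectors.

Now take a real $u$ with $\|u\|_1=4K^2$. Rounding changes it by at most $K/2$ in $\ell_1$, so

$$
\max_i\langle u,\chi_i\rangle\ge2d\|u\|_1-K\ge d\|u\|_1 .
$$

By homogeneity, the support function of the convex hull dominates that of the cube. ∎

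### B. Comparison with the Upper Bounds

**Theorem 4 (Lower Bounds).** *The following hold in Model E for every $\tau\ge1$ and $\kappa\ge1$, with an absolute constant $c>0$.*

*(a) For any $\lfloor\log_2N\rfloor$ exponents, there is one weight sequence for which each exponent has an instance with $\mathrm{Fl}(\alpha)\ge cG^2$. Thus (5) is tight in Model E up to a constant.*

*(b) For $R\ge N^2$, there is one weight sequence for which every constant step $h\le1/L$ has an instance with*

$$
\frac1R\sum_{r=1}^RP_r\ge cG^2\min\Big\{1,\frac{\ln(2\kappa)}{\ell}\Big\}.
$$

*(c) If also $N\ge(21\ln R)^3$, the right side in (b) can be replaced by $cG^2\Gamma$.*

*Proof.* Suppose that the convex hull of $\chi_1,\dots,\chi_N\in\{\pm1\}^K$ contains $[-d,d]^K$. By choosing the weights, we can then prescribe the $K$ coordinates of $\sum_ia_i^{(r)}\chi_i$ freely in $[-d,d]$. Below, a *square wave* takes the values $\pm d$ and starts with $+d$.

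*Part (a).* Let $K=\lfloor\log_2N\rfloor$, and let the $\chi_i$ include all sign vectors, so that $d=1$. In epoch $j$, make coordinate $k$ a square wave whose half-period $M$ is the least power of two with $2^{-\alpha_kj}M\ge8$. Then $8\le LhM\le16$ for schedule $\alpha_k$, and $2M$ divides $2^j$ for large $j$. Apply Lemma 5 to coordinate $k$.

*A common construction for (b) and (c).* Put

$$
Q=2\lfloor\kappa/d\rfloor,\qquad n=\lceil(\log_QR)/K\rceil\le R,\qquad T=\lfloor R/n\rfloor\ge R/(2n).
$$

Form $n$ segments of $T$ rounds. On segment $j\in\{0,\dots,n-1\}$, make coordinate $k\in\{1,\dots,K\}$ a square wave with half-period $Q^{jK+k}$. Set all coordinates to zero in any remaining rounds. We claim that every $h\le1/L$ has an instance with

$$
\frac1R\sum_rP_r\ge\frac{c_0G^2d^2}{4n}. \tag{8}
$$

Let $M$ be the least of $Q,Q^2,\dots$ with $LhM\ge8$. Then $M$ is even and $LhM\le8Q\le16\kappa/d$.

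If $2M\le T$, then $M\le Q^{nK}$, so some coordinate has half-period $M$ on some segment. Its complete periods cover at least $T/2\ge R/(4n)$ rounds. Lemma 5 gives (8).

If $2M>T$, then $hR\le4nhM\le t:=64n\kappa/(dL)$. Give every vehicle the one-dimensional loss $B/2+\epsilon\varphi_X$, where $\epsilon^2=B/(3t)$ and $X=\epsilon t$. This loss lies in $[0,B]$, has gradient at most $\epsilon\le G$, and has smoothness constant $1/t\le L$. Starting from zero, all iterates stay in $[-X,X]$. Hence $P_r=\epsilon^2=G^2d/(192n)$ in every round, which again gives (8).

*Part (b).* Use $K=\lfloor\log_2N\rfloor\ge\frac12\ln N$ and $d=1$. Since $Q^2\ge2\kappa$, we have $n\le1+4\ell/\ln(2\kappa)$. Substitute this in (8).

*Part (c).* The hypotheses imply $N\ge(21\ln4)^3>e^{10}$. Set

$$
\Lambda=\ln(\kappa\ell),\qquad m=\Big\lfloor\frac{\ln N}{10}\Big\rfloor\ge\frac{\ln N}{20},\qquad k=\Big\lceil\frac{80\ell}{\Lambda}\Big\rceil .
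$$

Then $K=km\le12\ln R$, and

$$
3\cdot11^mK^2\le432\,N^{1/3}\ln^2R\le N .
$$

Lemma 6 therefore applies, with $d^2=1/(16k)\ge\Gamma/1296$. Moreover, since $\ln x\le\sqrt x$,

$$
Q^2\ge\kappa k\ge\kappa\ell/\Lambda\ge\sqrt{\kappa\ell}.
$$

Thus $K\ln Q\ge km\Lambda/4\ge\ln R$, so $n=1$. Now (8) proves the claim. ∎

Theorems 3 and 4 together show that, for $(21\ln R)^3\le N\le\sqrt R$,

$$
\sup_{\text{weights}}\ \inf_{0<h\le1/L}\ \sup_{\text{instances}}\ \frac1R\sum_{r=1}^R\mathbb E P_r
\;\asymp\;G^2\min\left\{1,\ \frac{\ln N}{\ln R}\,\ln\!\Big(\frac{LB}{G^2}\cdot\frac{\ln R}{\ln N}\Big)\right\},
$$

with absolute constants. A random step chosen without seeing the weights attains this value. For smaller $N$, the upper and lower bounds differ by a factor $O(\ln\ell)=O(\ln\ln R)$.

## VI. Conclusion

The mismatch floor in the analysis of hierarchical multi-task federated learning disappears when stationarity is measured against the task mixture actually received and the learning rate is generic. One weight sequence can obstruct only a limited set of time scales, and entropy bounds the total obstruction. This gives a sum rule for error floors, a convergence guarantee for reliability-weighted aggregation on every exogenous mobility trace, and the tight worst-case rate for constant learning rates.

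These guarantees assume bounded losses and do not enforce a prescribed weighting of the vehicles. The lower bounds concern this algorithm and allow the instance to depend on the learning rate. Three questions remain open: the $\ln\ln R$ gap for very small populations, the best finite-horizon rate for varying steps, and clustering that depends on the learned model.
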